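# Convex Principal Machines and the Exact Limit of the Linearity Condition in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal support vector machines, principal logistic regression and their relatives estimate the central subspace by minimizing convex losses. They are unbiased under the linearity condition, but their exhaustiveness has had to be assumed. We determine exactly what such machines can recover, and show that no other method can certify more from the linearity condition alone. There is always a smallest subspace $\mathcal S_*$ for which the mean of the predictors, given the response and the reduced predictors, is affine in the reduced predictors. The solutions of all convex machines span exactly $\mathcal S_*$. For light-tailed predictors, one machine with random coefficients spans it almost surely. Unless the inverse regression curve is constant, no procedure that is uniformly valid under the linearity condition can detect a direction or a variable outside $\mathcal S_*$. A penalized convex machine attains this limit, also when the predictor dimension diverges. Machines with $m$ outputs are guaranteed $\min(\dim\mathcal S_*,2m+1)$ directions, and this is sharp. We also find the exact limit when constant variance or higher conditional moment conditions are added.

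**Keywords:** coverage condition, linearity condition, principal logistic regression, principal machine, sufficient dimension reduction

## 1. Introduction

The regression of a scalar response $Y$ on a predictor $\mathbf X\in\mathbb R^p$ is much simpler when it involves only a few linear combinations of $\mathbf X$. Sufficient dimension reduction (SDR) expresses this as

$$Y\perp \mathbf X\mid \mathbf B^\top\mathbf X. \tag{1}$$

The span of such a matrix $\mathbf B$ is a dimension reduction subspace (DRS). When the intersection of all DRSs is itself a DRS, it is called the central subspace $\mathcal S_{Y|\mathbf X}$ [1]. We write $d$ for its dimension.

Most estimators that avoid smoothing rely on the *linearity condition*: $E(\mathbf X\mid\mathbf B^\top\mathbf X)$ is affine in $\mathbf B^\top\mathbf X$ when $\mathbf B$ is a basis of $\mathcal S_{Y|\mathbf X}$. Under it, sliced inverse regression (SIR) [2], convex M-estimation [3] and iterative Hessian transformation [4] are unbiased, in the sense that their population directions lie in $\mathcal S_{Y|\mathbf X}$. They may miss some directions. Methods designed to find the remaining ones add an assumption, such as constant conditional variance [5, 6], elliptical symmetry [7] or smoothness [8].

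Li, Artemiou and Li [9] introduced the principal support vector machine (PSVM), which collects the normals of hyperplanes fitted to dichotomized responses. Shin and Artemiou [10] replaced its hinge loss by the logistic loss, obtaining principal logistic regression (PLR) and a penalized version for sparse SDR. Many other convex losses have followed, under the name *principal machines* [11]. To pass from unbiasedness to recovery, these works assume the *coverage condition*, which says that the fitted directions span all of $\mathcal S_{Y|\mathbf X}$.

This leaves two questions. Which directions can a convex loss find? Could a different method, relying only on the linearity condition, find more?

In this article, we show that one subspace answers both questions. We call it the *core subspace* $\mathcal S_*$.

- The solutions of all principal machines span exactly $\mathcal S_*$ (Theorem 1). Neither linearity nor coverage is assumed.
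- Machines with $m$ outputs find at least $\min(\dim\mathcal S_*,2m+1)$ directions, and sometimes no more (Theorem 2). Scalar machines therefore always reach $\mathcal S_*$ up to dimension three, and can all fail in dimension four.
- If $\mathcal S_*\ne\{\mathbf 0\}$, no procedure that is uniformly valid under the linearity condition can go beyond $\mathcal S_*$ (Theorem 3). One penalized convex program attains this limit (Theorem 4).
- A similar exact limit holds under $k$ conditional moment conditions (Theorem 5).

The closest earlier work is as follows. Cook and Li [4] observed that, under linearity, new unbiased directions can be generated from old ones. For normal predictors, [12, 13, 14] study what can be learned efficiently by conditioning sequentially on directions already found. In that setting $\mathcal S_*$ is the subspace reached by leaps of order one in the sense of [14]. For categorical responses, the case $\mathcal S_*=\{\mathbf 0\}$ of Theorem 1 is essentially the characterization of linear guardedness in [15]. Theorem 3 adapts the hardness argument for conditional independence testing of Shah and Peters [16], in the collision form of [17, 18]. To our knowledge, neither the range of convex machines nor the limit of the linearity condition has been determined before.

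Section 2 treats principal machines at the population level. Section 3 gives the limit for arbitrary procedures and an estimator that attains it. Section 4 contains examples and Section 5 a discussion. Regularity conditions (A)–(D) and all proofs are in the Appendix.

## 2. Principal Machines for SDR

### 2.1. The Core Subspace

Let $\boldsymbol\mu=E(\mathbf X)$ and $\boldsymbol\Sigma=\mathrm{Var}(\mathbf X)$. We call a subspace $\mathcal S=\mathrm{span}(\mathbf A)$ *linearizing* if

$$E(\mathbf X\mid Y,\mathbf A^\top\mathbf X)\ \text{ is an affine function of }\mathbf A^\top\mathbf X\text{ alone.} \tag{2}$$

The space $\mathbb R^p$ is always linearizing, and $\{\mathbf 0\}$ is linearizing if and only if $E(\mathbf X\mid Y)$ is constant. By (1), the central subspace is linearizing if and only if the linearity condition holds.

The *core subspace* $\mathcal S_*$ is the intersection of all linearizing subspaces, and $d_*$ is its dimension. Under the linearity condition, $\mathcal S_*\subseteq\mathcal S_{Y|\mathbf X}$.

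### 2.2. The Range of Principal Machines

A *principal machine with $m$ outputs* minimizes

$$\Lambda(\boldsymbol\alpha,\boldsymbol\Omega)=\mathrm{tr}(\boldsymbol\Omega^\top\boldsymbol\Sigma\boldsymbol\Omega)+E\,L\{Y,\boldsymbol\alpha+\boldsymbol\Omega^\top(\mathbf X-\boldsymbol\mu)\} \tag{3}$$

over $\boldsymbol\Omega\in\mathbb R^{p\times m}$. The intercept $\boldsymbol\alpha\in\mathbb R^m$ is either free or fixed at zero. The loss $L$ is finite, measurable, bounded below and convex in its second argument. A *solution* is the matrix $\boldsymbol\Omega$ of a minimizer at which $\Lambda$ is finite.

The linear machines in [9, 10, 11] have $m=1$. For example, let $\tilde Y_r=1$ if $Y>r$ and $\tilde Y_r=-1$ otherwise. PLR uses $L=C\ln(1+e^{-\tilde y_rt})$ and PSVM uses $L=C(1-\tilde y_rt)_+$, with a cost $C>0$.

A *Fourier machine* minimizes $E\,\ell\{Y,\boldsymbol\Omega^\top(\mathbf X-\boldsymbol\mu)\}$, where

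$$\ell(y,\mathbf t)=\tfrac12\|\mathbf t\|^2-\sum_{j=1}^J w_j\sin(\theta_j+\nu_j\arctan y+\mathbf v_j^\top\mathbf t),\qquad \sum_{j=1}^J|w_j|(1+\|\mathbf v_j\|^2)<\tfrac12. \tag{4}$$

The Hessian of $\ell$ in $\mathbf t$ lies between $\mathbf I/2$ and $3\mathbf I/2$. Hence this is the machine (3) with $L=4\ell-\|\mathbf t\|^2$ and no intercept, and its solution is unique. The same solution arises with a free intercept after a suitable linear term is added to $L$.

Let $\mathcal T_m$ be the set of coefficients $\omega=(w_j,\theta_j,\nu_j,\mathbf v_j)_{j\le m}$ that satisfy (4) with $J=m$.

**Theorem 1.** *Assume (A).*

*(a) The subspace $\mathcal S_*$ is linearizing, and $\mathrm{span}(\boldsymbol\Omega)\subseteq\mathcal S_*$ for every solution of every principal machine.*

*(b) For every $m\ge d_*$, there is $\omega\in\mathcal T_m$ whose Fourier machine has $\mathrm{span}(\boldsymbol\Omega)=\mathcal S_*$.*

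*(c) If (B) also holds, then Lebesgue-almost every $\omega\in\mathcal T_m$ has this property.*

The use of random frequencies follows [19, 20]. Theorem 1 turns the two standing assumptions into necessary and sufficient conditions.

**Corollary 1.** *Assume (A) and that $\mathcal S_{Y|\mathbf X}$ exists. The solutions of all principal machines span exactly $\mathcal S_{Y|\mathbf X}$ if and only if the linearity condition holds and no proper subspace of $\mathcal S_{Y|\mathbf X}$ is linearizing.*

### 2.3. The Number of Outputs

Let $\mathcal S_m$ be the span of the columns of all solutions of all machines with $m$ outputs. Thus $\mathcal S_1$ contains everything that can be obtained by varying the loss, cutoff, weights and cost of a scalar machine.

**Theorem 2.**

*(a) Under (A) and (B), $\dim\mathcal S_m\ge\min(d_*,2m+1)$ for every $m\ge1$.*

*(b) For every $m\ge1$ and $d\ge 2m+2$, there is a binary regression with $\mathbf X\sim N(\mathbf 0,\mathbf I_d)$ such that $\mathcal S_*=\mathcal S_{Y|\mathbf X}=\mathbb R^d$ and $\dim\mathcal S_m=2m+1$.*

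For $d_*\ge2$, exactly $\lfloor d_*/2\rfloor$ outputs are therefore needed to guarantee $\mathcal S_m=\mathcal S_*$. In dimension four there is a direction that every scalar convex loss misses and that two coupled outputs find.

### 2.4. The Logistic Loss and the Hinge Loss

The particular loss matters, and the substitution made in [10] can lose directions.

**Proposition 1.** *Assume (A), let $\mathbf X$ be elliptically symmetric, and let $0<P(Y>r)<1$. For every cost, the PLR solution is a positive multiple of $\boldsymbol\Sigma^{-1}\mathrm{Cov}(\mathbf X,\tilde Y_r)$. Hence the PLR solutions over all cutoffs span exactly the SIR subspace. In contrast, for every cost there is a regression with normal predictors whose PSVM solution lies outside the SIR subspace.*

The first assertion is a version of the known proportionality between logistic and least squares coefficients [21], and its proof uses the loss factorization of [22].

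## 3. The Limit of the Linearity Condition

### 3.1. An Impossibility Theorem

Let $\mathcal P_K$ be the class of laws of $(\mathbf X,Y)$ that satisfy condition (C), which bounds the sub-Gaussian norm of $\mathbf X$ and the norm of $\boldsymbol\Sigma^{-1}$. Let $\mathcal L_K\subset\mathcal P_K$ consist of the laws for which the central subspace exists and the linearity condition holds.

**Theorem 3.** *Let $P\in\mathcal P_K$, let $\mathbf X$ have a density under $P$, and let $\mathcal S\neq\{\mathbf 0\}$ be linearizing for $P$. For every $n$ and every measurable function $\phi$ of $n$ independent observations with values in $[0,1]$,*

$$E_P\,\phi\le\sup\{E_Q\,\phi:\ Q\in\mathcal L_K,\ \mathcal S_{Y|\mathbf X}(Q)=\mathcal S\}. \tag{5}$$

*Moreover, $P$ is a weak limit of laws $Q$ in this set.*

Suppose $E(\mathbf X\mid Y)$ is not constant, so that we may take $\mathcal S=\mathcal S_*$. Then (5) has three consequences at $P$, for every sample size and every procedure valid over $\mathcal L_K$.

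- A level-$\alpha$ test of $\mathcal S_{Y|\mathbf X}\subseteq\mathcal S_*(P)$ has power at most $\alpha$.
- A lower confidence bound for $d$ of level $1-\alpha$ exceeds $d_*$ with probability at most $\alpha$.
- A selection rule with familywise error $\alpha$ picks a variable not involved in $\mathcal S_*$ with probability at most $\alpha$.

Here $X_j$ is *involved* in a subspace if some vector of that subspace has a nonzero $j$th coordinate.

The last sentence of Theorem 3 gives a population counterpart. If a working matrix is unbiased on $\mathcal L_K$ and weakly continuous at $P$ within $\mathcal P_K$, then its column space at $P$ lies in $\mathcal S_*$.

### 3.2. A Penalized Machine for Sparse SDR

Given observations $(y_i,\mathbf x_i)$, $i=1,\dots,n$, and $\omega\in\mathcal T_m$, let $\widehat{\boldsymbol\Omega}$ minimize the convex function

$$\frac1n\sum_{i=1}^n\ell\{y_i,\boldsymbol\Omega^\top(\mathbf x_i-\bar{\mathbf x})\}+\lambda\sum_{j=1}^p\max_{1\le k\le m}|\Omega_{jk}|. \tag{6}$$

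The penalty is the convex analogue of the max-SCAD penalty of [10]. Let $\widehat{\mathcal S}$ be spanned by the left singular vectors of $\widehat{\boldsymbol\Omega}$ whose singular values exceed a threshold $\tau$. Select the variables whose rows have norm greater than $\tau$.

Write $\boldsymbol\Omega_0$ for the population solution, $\mathbf P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and

$$e(\mathcal A,\mathcal S)=\|(\mathbf I-\mathbf P_{\mathcal S})\mathbf P_{\mathcal A}\|,\qquad \varepsilon_n=\{\log(pn)/n\}^{1/2}.$$

The operator norm $e(\mathcal A,\mathcal S)$ measures how far $\mathcal A$ is from being contained in $\mathcal S$.

**Theorem 4.** *There are positive constants $c_1,c_2,c_3$, depending only on $K$ and $m$, with the following property. Let $P\in\mathcal P_K$, let $\mathcal S_*$ involve at most $q\ge1$ variables, let $q\varepsilon_n^2\le c_1$, and set $\lambda=c_2\varepsilon_n$. With probability at least $1-c_3/n$,*

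$$\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0\|_F\le\delta_n:=c_3\sqrt q\,\varepsilon_n .$$

*On this event the following hold for $\tau\ge\delta_n$.*

*(a) $e(\widehat{\mathcal S},\mathcal S_*)\le\delta_n/\tau$, and every selected variable is involved in $\mathcal S_*$.*

*(b) If $\mathrm{span}(\boldsymbol\Omega_0)=\mathcal S_*$ and the smallest nonzero singular value $\sigma$ of $\boldsymbol\Omega_0$ exceeds $2\tau$, then $\|\mathbf P_{\widehat{\mathcal S}}-\mathbf P_{\mathcal S_*}\|\le2\delta_n/\sigma$.*

Under the linearity condition, Theorem 1(a) confines the population problem to the central subspace. Then $\sigma$ has a positive lower bound that depends only on $K$, $\omega$ and the joint law of $Y$ and the $d$ standardized indices. So $p$ may grow almost exponentially with $n$. Rates of this form are known for the SIR subspace [23], which can be much smaller than $\mathcal S_*$.

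Fix $p$ and $K$. We call a possibly randomized sequence of estimators $\widehat{\mathcal S}_n$ *honest* if

$$\sup_{Q\in\mathcal L_K}Q^n\big[e\{\widehat{\mathcal S}_n,\mathcal S_{Y|\mathbf X}(Q)\}>\eta\big]\to0\qquad\text{for every }\eta>0. \tag{7}$$

An honest estimator may miss directions, but it may not invent them. Theorems 1, 3 and 4 give our main conclusion.

**Corollary 2.**

*(a) Let $P\in\mathcal P_K$, with $\mathbf X$ having a density and $E(\mathbf X\mid Y)$ not constant. Every honest estimator satisfies $e(\widehat{\mathcal S}_n,\mathcal S_*)\to0$ in $P$-probability.*

*(b) Take $m=p$, $\lambda=c_2\varepsilon_n$ and $\tau=n^{-1/4}$, and draw $\omega$ once from a density on $\mathcal T_m$. The estimator defined by (6) is honest, and it converges in probability to $\mathcal S_*$ under every $P\in\mathcal P_K$.*

### 3.3. Constant Variance and Higher Moments

Let $\mathbf Z=\boldsymbol\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu)$. We say that $\mathcal S=\mathrm{span}(\mathbf A)$ has *order $k$* if, given $(Y,\mathbf A^\top\mathbf X)$, the component of $\mathbf Z$ orthogonal to $\boldsymbol\Sigma^{1/2}\mathcal S$ has the moments of a standard normal vector up to degree $k$.

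Order one is (2). The central subspace has order two exactly when both the linearity and the constant variance conditions hold. Let $\mathcal S^{(k)}$ be the intersection of all subspaces of order $k$.

**Theorem 5.** *Let $k\ge2$. Redefine $\mathcal P_K$ by condition (D), and $\mathcal L_K$ as its subclass in which the central subspace exists and has order $k$.*

*(a) $\mathcal S^{(k)}$ has order $k$.*

*(b) Theorem 3 holds for every nonzero subspace $\mathcal S$ of order $k$.*

*(c) Some honest estimator converges in probability to $\mathcal S^{(k)}$ under every $P\in\mathcal P_K$.*

*(d) For normal predictors, $\mathcal S^{(k)}=\mathcal S_{Y|\mathbf X}$ if and only if the generative leap exponent of [14] is at most $k$.*

The generative leap exponent was introduced to measure computational difficulty. By Theorem 5, it also counts the conditional moments of the predictors that must be assumed in order to certify the whole central subspace.

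## 4. Examples

Let $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$, and let $\epsilon$ be independent normal noise.

**Example 1.** Let $Y\in\{-1,1\}$ satisfy $E(Y\mid\mathbf X)=d^{-1}\sum_{k=1}^d\prod_{j\le k}\tanh X_j$. At the population level, SIR and PLR find only $\mathbf e_1$.

Suppose $\mathbf e_1,\dots,\mathbf e_{k-1}\in\mathcal S_*$ with $k\le d$. By (2), the vector $E(\mathbf XY\prod_{j<k}\tanh X_j)$ lies in $\mathcal S_*$. Its $k$th coordinate is positive and its later coordinates vanish, so $\mathbf e_k\in\mathcal S_*$. Hence $\mathcal S_*=\mathcal S_{Y|\mathbf X}$, and one convex program (6) recovers all $d$ directions.

**Example 2.** Let $Y=X_1+X_2^2+\epsilon$ and $p\ge3$. By symmetry, $\mathrm{span}(\mathbf e_1)$ and $\mathrm{span}(\mathbf e_1,\mathbf e_3)$ are linearizing, and $\mathcal S_*=\mathrm{span}(\mathbf e_1)$. Even if $d=2$ is known, no test valid under linearity alone has nontrivial power against the hypothesis $\mathcal S_{Y|\mathbf X}=\mathrm{span}(\mathbf e_1,\mathbf e_3)$.

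Since $E\{Y(X_2^2-1)\}\ne0$, we have $\mathcal S^{(2)}=\mathcal S_{Y|\mathbf X}$. Adding the constant variance condition thus makes $\mathbf e_2$ certifiable.

**Example 3.** Let $Y=\tanh X_1+\tanh X_2+\epsilon$. Exchanging $X_1$ and $X_2$ shows that $\mathcal S_*=\mathrm{span}(\mathbf e_1+\mathbf e_2)$, whereas $d=2$. Coverage can therefore fail for every convex loss even in a monotone additive model.

## 5. Discussion

We have identified the core subspace as both the range of convex principal machines and the limit of honest inference under the linearity condition. Convexity costs nothing in terms of which directions can be certified. The restriction to one output can cost directions, and so can the choice of the logistic loss.

Theorem 3 concerns uniform validity and does not exclude pointwise consistency. The laws in its proof oscillate rapidly, so it does not apply when a smoothness bound or the law of $\mathbf X$ is assumed.

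The requirement $\mathcal S\ne\{\mathbf 0\}$ cannot be removed in general, since for $p=1$ the problem is a test of independence. For normal predictors with $d<p$, however, any line $\boldsymbol\Sigma$-orthogonal to the central subspace is linearizing when $\mathcal S_*=\{\mathbf 0\}$. No central direction can then be certified.

We make no claim about finite-sample performance. The singular value $\sigma$ in Theorem 4 can be small, and choosing $\omega$ to make it large is left for future work.

## Appendix A. Appendix

### Appendix A.1. Regularity Conditions

(A) $E\|\mathbf X\|^2<\infty$ and $\boldsymbol\Sigma$ is nonsingular.

(B) $E\exp(c\|\mathbf X\|)<\infty$ for some $c>0$.

(C) $\sup_{\|\mathbf v\|=1}\|\mathbf v^\top\mathbf X\|_{\psi_2}<K$ and $\lambda_{\min}(\boldsymbol\Sigma)>1/K$, where $\|\xi\|_{\psi_2}=\inf\{t>0:E e^{\xi^2/t^2}\le2\}$.

(D) $E\|\mathbf X\|^{2k}<K$ and $\lambda_{\min}(\boldsymbol\Sigma)>1/K$.

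Nothing is assumed about the law of $Y$ given $\mathbf X$.

Replacing $\mathbf X$ by $\mathbf Z$ multiplies all solutions and all linearizing subspaces by $\boldsymbol\Sigma^{1/2}$. In A.2–A.4 we therefore take $\mathbf X=\mathbf Z$.

### Appendix A.2. Proof of Theorem 1

Define vector fields on $\mathbb R^p$ by

$$F_{\theta,\nu,\rho}(\mathbf b)=E\{\mathbf Z\cos(\theta+\nu\arctan Y+\rho\,\mathbf b^\top\mathbf Z)\}.$$

By the Cauchy–Schwarz inequality, each is bounded by $1$ and is $|\rho|$-Lipschitz. Under (B), the expectation extends holomorphically to a complex neighbourhood of each real $(\theta,\nu,\rho,\mathbf b)$, so it is jointly real analytic.

Let $\mathcal F$ be the space of finite sums $F=\sum_i a_iF_{\theta_i,\nu_i,\rho_i}$ with all $\rho_i\ne0$. For a fixed representation, put

$$[F]=\sum_i|a_i\rho_i|,\qquad \check F(y,u)=\sum_i\frac{a_i}{\rho_i}\sin(\theta_i+\nu_i\arctan y+\rho_iu).$$

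Then $F$ is $[F]$-Lipschitz and $F(\mathbf b)=\nabla_{\mathbf b}E\check F(Y,\mathbf b^\top\mathbf Z)$.

**Lemma 1.** *A subspace $\mathcal S$ is linearizing if and only if $F(\mathcal S)\subseteq\mathcal S$ for all $F\in\mathcal F$. It suffices to check the fields $F_{\theta,\nu,1}$.*

*Proof.* The best affine predictor of $\mathbf Z$ from $\mathbf P_{\mathcal S}\mathbf Z$ is $\mathbf P_{\mathcal S}\mathbf Z$. So (2) says that

$$E\{(\mathbf I-\mathbf P_{\mathcal S})\mathbf Z\mid Y,\mathbf P_{\mathcal S}\mathbf Z\}=\mathbf 0.$$

Finite signed measures are determined by their Fourier transforms. Hence this is equivalent to

$$E\{(\mathbf I-\mathbf P_{\mathcal S})\mathbf Z\,e^{\mathrm i(\nu\arctan Y+\mathbf b^\top\mathbf Z)}\}=\mathbf 0\qquad(\nu\in\mathbb R,\ \mathbf b\in\mathcal S).$$

Multiply by $e^{\mathrm i\theta}$ and take real parts. $\square$

The next lemma shows that a single convex program can imitate a sequential computation.

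**Lemma 2.** *Let $G_k,H_k\in\mathcal F$ with $[H_k]<1/(4m)$, and let $a_{kj}\in\mathbb R$. The recursion*

$$\mathbf b_k=G_k(\boldsymbol\xi_k)+H_k(\boldsymbol\xi_k+\mathbf b_k),\qquad \boldsymbol\xi_k=\sum_{j<k}a_{kj}\mathbf b_j,\qquad k=1,\dots,m, \tag{A.1}$$

*has a unique solution. After nonzero rescaling of their columns, solutions of Fourier machines with $m$ outputs converge to it. In particular, every $\mathbf b_k$ lies in $\mathcal S_m$. If all $H_k=0$ and each $G_k$ has one term, the machines have $J=m$.*

*Proof.* Each step of (A.1) is a contraction, which gives existence and uniqueness. For $\kappa>0$ and $u_k=\sum_{j<k}a_{kj}t_j$, consider the loss

$$\sum_{k=1}^m\kappa^{2k}\Big\{\tfrac12t_k^2-\kappa^{-1}\check G_k(y,u_k+\kappa t_k)-\check H_k(y,u_k+t_k)\Big\}.$$

In the variables $\kappa^kt_k$ it has the form of $\ell$ in (4). We check the constraint as $\kappa\to0$.

- A term of $\check G_k$ has $|w|=O(\kappa^{2k-1})$ and $\|\mathbf v\|^2=O(\kappa^{2-2k})$.
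- A term of $\check H_k$ has $|w|=\kappa^{2k}|a_i/\rho_i|$ and $\|\mathbf v\|^2=\rho_i^2\kappa^{-2k}\{1+O(\kappa^2)\}$.

The sum in the constraint is thus $\sum_k[H_k]+O(\kappa)$, which is below $1/2$ for small $\kappa$.

Return to the variables $t_k$. Let $\mathbf b_k^\kappa$ be the columns of the solution, and define $\boldsymbol\xi_k^\kappa$ from them as in (A.1). The first-order condition for column $k$, divided by $\kappa^{2k}$, is

$$\mathbf b_k^\kappa=G_k(\boldsymbol\xi_k^\kappa+\kappa\mathbf b_k^\kappa)+H_k(\boldsymbol\xi_k^\kappa+\mathbf b_k^\kappa)+\sum_{l>k}\kappa^{2(l-k)}a_{lk}\big\{\kappa^{-1}G_l(\boldsymbol\xi_l^\kappa+\kappa\mathbf b_l^\kappa)+H_l(\boldsymbol\xi_l^\kappa+\mathbf b_l^\kappa)\big\}.$$

The fields are bounded, so the last sum is $O(\kappa)$ and the columns stay bounded. Every limit point solves (A.1), and uniqueness gives convergence. $\square$

**Proof of (a).** An intersection of invariant subspaces is invariant, so $\mathcal S_*$ is linearizing by Lemma 1. Write $\mathbf P=\mathbf P_{\mathcal S_*}$. Jensen's inequality, conditionally on $(Y,\mathbf P\mathbf Z)$, gives

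$$\Lambda(\boldsymbol\alpha,\boldsymbol\Omega)\ge\Lambda(\boldsymbol\alpha,\mathbf P\boldsymbol\Omega)+\|(\mathbf I-\mathbf P)\boldsymbol\Omega\|_F^2 .$$

Every solution therefore satisfies $\boldsymbol\Omega=\mathbf P\boldsymbol\Omega$. This use of Jensen's inequality is the argument of [3, 9, 10].

**Proof of (b).** Suppose that $k\le d_*$ and that linearly independent $\mathbf b_1,\dots,\mathbf b_{k-1}\in\mathcal S_*$ have been chosen. Their span is a proper subspace of $\mathcal S_*$, so it is not linearizing. By Lemma 1, it contains a point $\boldsymbol\xi_k$ such that $\mathbf b_k=F_{\theta_k,\nu_k,1}(\boldsymbol\xi_k)$ lies outside it, for some $\theta_k,\nu_k$. Also $\mathbf b_k\in\mathcal S_*$ by invariance.

For $k>d_*$, choose $\theta_k,\nu_k$ arbitrarily and take $\boldsymbol\xi_k=\mathbf 0$. The matrix $(\mathbf b_1,\dots,\mathbf b_m)$ has rank $d_*$. By Lemma 2, some $\omega\in\mathcal T_m$ has a solution of rank at least $d_*$. Part (a) shows that its span is $\mathcal S_*$.

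**Proof of (c).** The set $\mathcal T_m$ is open. It is connected, since the weights can be shrunk to zero. The solution is characterized by

$$\boldsymbol\Omega=\sum_jw_jF_{\theta_j,\nu_j,1}(\boldsymbol\Omega\mathbf v_j)\mathbf v_j^\top .$$

The right side is analytic in $(\omega,\boldsymbol\Omega)$, and its derivative in $\boldsymbol\Omega$ has norm below $1/2$. By the analytic implicit function theorem, $\boldsymbol\Omega$ is analytic in $\omega$. By (b), some minor of order $d_*$ is not identically zero, so it vanishes only on a null set. $\square$

### Appendix A.3. Proof of Theorem 2

**(a) – lower bound**

We use a bracket argument from polynomial control theory [24].

**Lemma 3.** *Assume (A) and (B). If every $F\in\mathcal F$ is everywhere tangent to a nonempty smooth submanifold $M$ of $\mathbb R^p$, then $\dim M\ge d_*$.*

*Proof.* Let $V=\bigcap_{\mathbf b\in M}T_{\mathbf b}M$, and fix $\theta,\nu$. The field

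$$U_k=\partial_\rho^kF_{\theta,\nu,\rho}\big|_{\rho=0}$$

is a homogeneous polynomial of degree $k$ in $\mathbf b$, and it is tangent to $M$.

For $\mathbf v\in V$, the constant field $\mathbf v$ is tangent to $M$. Lie brackets of tangent fields are tangent, and bracketing with $\mathbf v$ is differentiation along $\mathbf v$. Hence the constant field $\partial_{\mathbf v}^kU_k=k!\,U_k(\mathbf v)$ is tangent to $M$. This means $U_k(\mathbf v)\in V$ for all $k\ge0$.

Analyticity in $\rho$ now gives $F_{\theta,\nu,\rho}(\mathbf v)\in V$ for all $\rho$. By Lemma 1, $V\supseteq\mathcal S_*$. $\square$

Each output can perform two steps, one explicit and one implicit. Given $F_j\in\mathcal F$ and reals $s_j$ with $|s_j|[F_j]<1/(4m)$, put $\mathbf z_0=\mathbf 0$ and

$$\mathbf z_j=\mathbf z_{j-1}+s_jF_j(\mathbf z_{j-1})\quad(j\text{ odd}),\qquad \mathbf z_j=\mathbf z_{j-1}+s_jF_j(\mathbf z_j)\quad(j\text{ even}).$$

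Each $\mathbf z_j$ is a smooth function of $(s_1,\dots,s_j)$. Apply Lemma 2 with $a_{kj}=1$, $G_k=s_{2k-1}F_{2k-1}$ and $H_k=s_{2k}F_{2k}$. Then $\mathbf z_{2k}=\mathbf b_1+\dots+\mathbf b_k$. Since $s_{2k}=0$ is allowed, $\mathbf z_j\in\mathcal S_m$ for all $j\le2m$.

We choose the fields inductively so that, for $j\le\min(d_*,2m)$, the map $\mathbf z_j$ embeds an open set of parameters as a $j$-dimensional manifold $M_j$. Start from $M_0=\{\mathbf 0\}$.

If $j<d_*$, Lemma 3 provides $\boldsymbol\xi\in M_j$ and $F\in\mathcal F$ with $F(\boldsymbol\xi)\notin T_{\boldsymbol\xi}M_j$. Take $F_{j+1}$ to be any such $F$. At the parameter of $\boldsymbol\xi$ and at $s_{j+1}=0$, the first $j$ partial derivatives of $\mathbf z_{j+1}$ span $T_{\boldsymbol\xi}M_j$, and the last one is $F(\boldsymbol\xi)$. So $\mathbf z_{j+1}$ is an embedding near that point. This proves $\dim\mathcal S_m\ge\min(d_*,2m)$.

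It remains to exclude $\dim\mathcal S_m=2m<d_*$. In that case, fix $\boldsymbol\xi\in M_{2m-1}$ as above, and take any $F\in\mathcal F$ with $F(\boldsymbol\xi)\notin T_{\boldsymbol\xi}M_{2m-1}$. The resulting $M_{2m}$ is open in $\mathcal S_m$. On its open subset where $s_{2m}\neq0$,

$$F(\mathbf z_{2m})=(\mathbf z_{2m}-\mathbf z_{2m-1})/s_{2m}\in\mathcal S_m .$$

By analyticity, $F(\mathcal S_m)\subseteq\mathcal S_m$. These fields $F$ form the complement of a proper linear subspace of $\mathcal F$, so they span $\mathcal F$. Hence $\mathcal S_m$ is linearizing and contains $\mathcal S_*$, a contradiction.

**(b) – sharpness**

*Step 1: the model.* Let $N=2m+1$ and $\mathbf A=\mathrm{diag}(1,\dots,N)$. For $\boldsymbol\xi\in\mathbb R^N$, let $f(\boldsymbol\xi)$ be the determinant of the $N\times N$ matrix with $j$th row

$$(1,j,\dots,j^{m-1},\ \xi_j,\ \xi_jj,\dots,\xi_jj^m).$$

The polynomial $f$ is homogeneous of degree $m+1$. At $\xi_j=j^m$ it is a nonzero Vandermonde determinant. Moreover,

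$$f(\boldsymbol\xi)=0\quad\text{if}\quad\xi_j=\sum_{k=1}^m\frac{z_k}{1+j\lambda_k}\ \text{ for all }j. \tag{A.2}$$

Indeed, multiplying by $\prod_k(1+j\lambda_k)$ gives a nontrivial linear relation among the columns.

On $\mathbb R^d=\mathbb R^N\times\mathbb R^{d-N}$, define

$$R(\boldsymbol\xi,\boldsymbol\zeta)=\mathbf 1^\top\boldsymbol\xi+\boldsymbol\xi^\top\mathbf A\boldsymbol\xi+f(\boldsymbol\xi)\sum_{l=1}^{d-N}\xi_1^l\zeta_l,\qquad g(\mathbf x)=e^{-\|\mathbf x\|^2},\qquad h=R(-\nabla)g.$$

Let $\gamma$ be the standard normal density. Since $h$ is a polynomial times $g$, there is $\eta>0$ with $\eta(|h|+2Ng)\le\gamma$. Take $\mathbf X\sim\gamma$ and

$$P(Y=\pm1\mid\mathbf X=\mathbf x)=\tfrac12\{1\pm\eta h(\mathbf x)/\gamma(\mathbf x)\}.$$

The product rule and $\mathbf xg=-\nabla g/2$ give

$$\mathbf xh=-\tfrac12\nabla h+(\nabla R)(-\nabla)g. \tag{A.3}$$

*Step 2: the core subspace.* By (A.3), the vector $E(Y\mathbf Xe^{\mathrm i\mathbf b^\top\mathbf X})$ is a nonzero scalar multiple of

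$$\tfrac{\mathrm i}2R(\mathrm i\mathbf b)\,\mathbf b+(\nabla R)(\mathrm i\mathbf b).$$

For $\mathbf b\in\mathcal S_*$, it lies in $\mathcal S_*+\mathrm i\mathcal S_*$. Scaling $\mathbf b$ shows that every homogeneous component of $\nabla R$ maps $\mathcal S_*$ into itself.

The components of degrees zero and one give $(\mathbf A^j\mathbf 1,\mathbf 0)\in\mathcal S_*$ for all $j\ge0$. Hence $\mathbb R^N\times\{\mathbf 0\}\subseteq\mathcal S_*$. The component of degree $m+1+l$ maps $(\boldsymbol\xi,\mathbf 0)$ to $f(\boldsymbol\xi)\xi_1^l\mathbf e_{N+l}$, which is nonzero at $\xi_j=j^m$. Thus $\mathcal S_*=\mathbb R^d$. Since $\mathbf X$ is normal, $\mathcal S_{Y|\mathbf X}=\mathbb R^d$ as well.

*Step 3: smooth losses.* We show that every solution has its last $d-N$ rows equal to zero. Absorb the optimal intercept into $L$. Suppose first that $L(\pm1,\cdot)$ are smooth, with bounded derivatives of every positive order.

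Put $L_\pm=\{L(1,\cdot)\pm L(-1,\cdot)\}/2$. Convexity gives $-\nabla^2L_+\preceq\nabla^2L_-\preceq\nabla^2L_+$. In the integrals below, $L_\pm$ and their derivatives are evaluated at $\boldsymbol\Omega^\top\mathbf x$. The objective is

$$\|\boldsymbol\Omega\|_F^2+\int L_+\gamma+\eta\int L_-h.$$

By (A.3) and integration by parts, its gradient is

$$\boldsymbol\Omega\mathbf D_0+\eta\int\big\{(\nabla R)(\boldsymbol\Omega\nabla)(\nabla L_-)^\top\big\}g,\qquad \mathbf D_0=2\mathbf I+\int\nabla^2L_+\gamma+\frac\eta2\int\nabla^2L_-h. \tag{A.4}$$

Here $(\nabla R)(\boldsymbol\Omega\nabla)$ is the vector of differential operators on $\mathbb R^m$ obtained by substituting $\nabla$ for $\mathbf t$ in $(\nabla R)(\boldsymbol\Omega\mathbf t)$.

Let $\boldsymbol\Omega$ minimize the objective among matrices whose last $d-N$ rows vanish, and let $\boldsymbol\Omega_1$ be its upper block. Then

$$(\nabla R)(\boldsymbol\Omega\mathbf t)=\Big(\mathbf 1+2\mathbf A\boldsymbol\Omega_1\mathbf t,\ \big\{f(\boldsymbol\Omega_1\mathbf t)(\boldsymbol\Omega_1\mathbf t)_1^l\big\}_{l\le d-N}\Big). \tag{A.5}$$

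The upper block of (A.4) is zero by optimality, so

$$\boldsymbol\Omega_1\mathbf D_0+\mathbf A\boldsymbol\Omega_1\mathbf D_1+\mathbf 1\mathbf c^\top=\mathbf 0,\qquad \mathbf D_1=2\eta\int\nabla^2L_-\,g,\quad \mathbf c=\eta\int\nabla L_-\,g.$$

For $0\le j\le N$ we have $\eta|h/2+2jg|\le\gamma$, and hence $\mathbf D_0+j\mathbf D_1\succeq2\mathbf I$. Row $j$ of $\boldsymbol\Omega_1$ is therefore $-\mathbf c^\top(\mathbf D_0+j\mathbf D_1)^{-1}$.

Choose an invertible $\mathbf T$ with $\mathbf T^\top\mathbf D_0\mathbf T=\mathbf I$ and $\mathbf T^\top\mathbf D_1\mathbf T=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. Then

$$(\boldsymbol\Omega_1\mathbf t)_j=-\sum_{k=1}^m\frac{(\mathbf T^\top\mathbf c)_k(\mathbf T^\top\mathbf t)_k}{1+j\lambda_k}.$$

By (A.2), $f(\boldsymbol\Omega_1\mathbf t)$ is the zero polynomial. By (A.5), the lower block of (A.4) vanishes too. So $\boldsymbol\Omega$ is the unique unconstrained minimizer.

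*Step 4: general losses.* Let $\boldsymbol\Omega$ be a solution for a general $L$. Write $L(y,\cdot)$ as the increasing limit of finite maxima $M_n(y,\cdot)$ of affine functions, with $M_1$ constant. Mollify $M_n$ to obtain a convex $L_n$ as in Step 3, with $|L_n-M_n|\le1/n$. Its solution $\boldsymbol\Omega^{(n)}$ satisfies

$$\|\boldsymbol\Omega^{(n)}\|_F^2+E\,M_j(Y,\boldsymbol\Omega^{(n)\top}\mathbf X)\le\Lambda(\boldsymbol\Omega)+2/n\qquad(j\le n).$$

The sequence is therefore bounded. Let $n\to\infty$ along a convergent subsequence, and then let $j\to\infty$. By monotone convergence, the limit minimizes $\Lambda$. By strict convexity, it equals $\boldsymbol\Omega$.

Thus $\mathcal S_m\subseteq\mathbb R^N\times\{\mathbf 0\}$, and part (a) gives equality. $\square$

### Appendix A.4. Proof of Proposition 1

We have $\ln(1+e^{-\tilde yt})=\psi(t)-\tilde yt/2$, where $\psi(t)=\ln\{2\cosh(t/2)\}$ is convex. With $\mathbf a=E(\tilde Y_r\mathbf Z)$, the PLR objective is

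$$\|\boldsymbol\beta\|^2+CE\psi(\alpha+\boldsymbol\beta^\top\mathbf Z)-\tfrac C2(\alpha E\tilde Y_r+\boldsymbol\beta^\top\mathbf a).$$

Project $\boldsymbol\beta$ onto $\mathrm{span}(\mathbf a)$. The last term is unchanged. The second does not increase, by spherical symmetry and Jensen's inequality. The first decreases unless $\boldsymbol\beta$ was already in that span. So the solution is $c\,\mathbf a$ for some $c$.

If $\mathbf a\ne\mathbf 0$, then $c>0$, because the objective is convex and its gradient in $\boldsymbol\beta$ at zero is $-C\mathbf a/2$. As $r$ varies, the vectors $\mathbf a$ span the same space as $E(\mathbf Z\mid Y)$.

For PSVM, let $\mathbf X\sim N(\mathbf 0,\mathbf I_2)$, $Y\in\{-1,1\}$ and

$$2E(Y\mid\mathbf X)=\tanh X_1+g(X_1)\tanh X_2,\qquad |g|\le1,\quad Eg(X_1)=0.$$

The SIR subspace is $\mathrm{span}(\mathbf e_1)$, and the law of $(Y,X_1)$ does not depend on $g$.

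Let $(\alpha,\beta_1)$ minimize the PSVM objective subject to $\beta_2=0$. Then $\beta_1\ne0$. Indeed, at $\boldsymbol\beta=\mathbf 0$ the intercept $0$ is optimal, and there the derivative in $\beta_1$ is $-CE(YX_1)<0$.

Put $I=1\{|\alpha+\beta_1X_1|<1\}$ and choose $g(X_1)=I-E(I)$. The derivative in $\beta_2$ at $(\alpha,\beta_1,0)$ is

$$-\tfrac C4\,\mathrm{Var}(I)\,E(X_2\tanh X_2)\neq0 .$$

Hence every unconstrained solution has $\beta_2\ne0$. $\square$

### Appendix A.5. Proof of Theorem 3

Let $s=\dim\mathcal S\ge1$. Rotate $\mathbf Z$ into coordinates $(\mathbf U,\mathbf W)\in\mathbb R^s\times\mathbb R^{p-s}$, where $\mathbf U$ is its component in $\boldsymbol\Sigma^{1/2}\mathcal S$. Then $E_P(\mathbf W\mid Y,\mathbf U)=\mathbf 0$.

We keep this affine change of coordinates fixed for all laws below. It suffices to construct laws in $\mathcal P_K$ that have central subspace $\mathbb R^s\times\{\mathbf 0\}$ in these coordinates and satisfy $E(\mathbf W\mid\mathbf U)=\mathbf 0$.

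*Step 1: hiding the response in $\mathbf U$.* Let $g(\mathbf u,\cdot)$ be the conditional quantile function of $Y$ given $\mathbf U=\mathbf u$. Let $\Pi(\cdot\mid\mathbf u,y)$ be a conditional law of $\mathbf W$ given $(\mathbf U,Y)$, changed on a null set so that it always has mean zero.

Partition $\mathbb R^s$ into cubes of side $\delta$. Attach independent uniform variables on $(0,1)$ to the cubes, and let $V(\mathbf u)$ be the one attached to the cube containing $\mathbf u$. Define a random law $Q_\delta$ by

$$\mathbf U\sim P_{\mathbf U},\qquad Y=h(\mathbf U):=g\{\mathbf U,V(\mathbf U)\},\qquad \mathbf W\sim\Pi(\cdot\mid\mathbf U,Y).$$

Write $\mathbb E$ and $\mathbb P$ for expectation and probability over the uniform variables.

Let $\pi_\delta$ be the probability that two independent copies of $\mathbf U$ fall in the same cube. Since $\mathbf U$ has a density, $\pi_\delta\to0$ as $\delta\to0$. When $\mathbf U_1,\dots,\mathbf U_n$ lie in distinct cubes, the $V(\mathbf U_i)$ are independent and uniform. The remaining coordinates of the sample then have the same conditional law as under $P^n$. Therefore

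$$|\mathbb E\,E_{Q_\delta}\phi-E_P\phi|\le n^2\pi_\delta. \tag{A.6}$$

Next let $f$ be a $P$-integrable function of one observation. Then $\mathbb E\,E_{Q_\delta}f=E_Pf$. If $f$ is bounded, $E_{Q_\delta}f$ is a sum of independent contributions from the cubes, with variance at most $\pi_\delta\sup f^2$. Truncation now gives, for every $P$-integrable $f$,

$$\mathbb E\,|E_{Q_\delta}f-E_Pf|\to0. \tag{A.7}$$

*Step 2: membership in $\mathcal P_K$.* Let $K_0$ be the supremum in (C) under $P$, and take $K_0<K_1<K_2<K$. Choose a polytope that contains the ball of radius $1/K_2$ and has its vertices in the ball of radius $1/K_1$. At each vertex $\mathbf v$, Jensen's inequality gives

$$E_P\exp\{(\mathbf v^\top\mathbf X)^2\}\le2^{(K_0/K_1)^2}<2.$$

This expectation is convex in $\mathbf v$ under any law. So a law for which it is below $2$ at all vertices has sub-Gaussian norm at most $K_2$.

Let $G_\delta$ be the event that $Q_\delta$ satisfies these finitely many strict inequalities and has $\lambda_{\min}(\boldsymbol\Sigma)>1/K$. By (A.7), $\mathbb P(G_\delta)\to1$.

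*Step 3: fixing the central subspace.* Fix a realization $Q=Q_\delta$ in $G_\delta$ and two values $y_0\ne y_1$. If $Y$ is binary, use its two labels. Define $h_\epsilon(\mathbf u)$ to be $y_1$ for $\|\mathbf u\|<\epsilon$, to be $y_0$ for $\epsilon\le\|\mathbf u\|<2\epsilon$, and to be $h(\mathbf u)$ elsewhere. Define $Q^\epsilon$ by

$$(\mathbf U,\mathbf W)\sim(1-\epsilon)Q_{\mathbf U,\mathbf W}+\epsilon N(\mathbf 0,a^2\mathbf I),\qquad Y=h_\epsilon(\mathbf U).$$

Here $a>0$ is fixed, and small enough that the expectations in Step 2 are finite under the normal component.

As $\epsilon\to0$, we have $Q^\epsilon\to Q$ in total variation. The strict inequalities of Step 2 persist, so $Q^\epsilon\in\mathcal P_K$ for small $\epsilon$. Both mixture components satisfy $E(\mathbf W\mid\mathbf U)=\mathbf 0$, and hence so does $Q^\epsilon$.

Since $Y$ is a function of $\mathbf U$, the space $\mathbb R^s\times\{\mathbf 0\}$ is a DRS under $Q^\epsilon$. Let $\mathcal S'$ be any DRS. The conditional law of $Y$ given the predictors is degenerate, so $Y$ is almost surely a function of their projection onto $\mathcal S'$. Because of the normal component, this identity holds Lebesgue-almost everywhere. Thus $(\mathbf u,\mathbf w)\mapsto h_\epsilon(\mathbf u)$ is almost everywhere invariant under each translation in $\mathcal S'^\perp$.

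A translation whose $\mathbf u$-part has length in $(0,\epsilon)$ moves an open subset of the inner ball into the surrounding shell, which changes the value of $h_\epsilon$. Therefore $\mathcal S'^\perp\subseteq\{\mathbf 0\}\times\mathbb R^{p-s}$, and $\mathcal S'\supseteq\mathbb R^s\times\{\mathbf 0\}$. So $Q^\epsilon\in\mathcal L_K$, and its central subspace in the original coordinates is $\mathcal S$.

*Step 4: conclusion.* Let $\bar\phi$ be the supremum in (5). Letting $\epsilon\to0$ shows that $E_{Q_\delta}\phi\le\bar\phi$ on $G_\delta$. By (A.6),

$$E_P\phi\le\bar\phi+\mathbb P(G_\delta^c)+n^2\pi_\delta .$$

Letting $\delta\to0$ proves (5).

Finally, apply (A.7) to a countable convergence-determining class of bounded continuous functions. This gives realizations in $G_\delta$ that converge weakly to $P$ along a sequence $\delta\to0$. Modifying them as in Step 3, with small enough $\epsilon$, proves the last assertion. $\square$

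### Appendix A.6. Proofs of Theorem 4 and Corollary 2

We follow the standard scheme of [25]. Here $c$ denotes constants that depend only on $K$ and $m$. Write $N(\boldsymbol\Delta)=\sum_j\max_k|\Delta_{jk}|$, and let $I$ index the variables involved in $\mathcal S_*$.

By Theorem 1, the rows of $\boldsymbol\Omega_0$ outside $I$ vanish. The first-order condition gives

$$\|\boldsymbol\Sigma^{1/2}\boldsymbol\Omega_0\|_F\le\sum_j|w_j|\|\mathbf v_j\|\le\tfrac14 ,$$

so $\|\boldsymbol\Omega_0\|_F\le c$. Also $\nabla\ell$ is $3/2$-Lipschitz in $\mathbf t$, and $\|\nabla\ell(y,\mathbf 0)\|\le1/4$.

*The gradient.* Put $\mathbf g_i=\nabla\ell\{y_i,\boldsymbol\Omega_0^\top(\mathbf x_i-\boldsymbol\mu)\}$. These vectors are sub-Gaussian, and the entries of $(\mathbf x_i-\boldsymbol\mu)\mathbf g_i^\top$ are centred and sub-exponential. By Bernstein's inequality and a union bound, the following hold with probability at least $1-c/n$.

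- All entries of $n^{-1}\sum_i(\mathbf x_i-\boldsymbol\mu)\mathbf g_i^\top$, of $\bar{\mathbf x}-\boldsymbol\mu$ and of $\boldsymbol\Omega_0^\top(\bar{\mathbf x}-\boldsymbol\mu)$ are at most $c\varepsilon_n$ in absolute value.
- The averages $n^{-1}\sum_i\|\mathbf g_i\|$ and $n^{-1}\sum_i|x_{ij}-\mu_j|$, $j\le p$, are at most $c$.

By the Lipschitz bound, replacing $\boldsymbol\mu$ by $\bar{\mathbf x}$ changes each entry of the first matrix by at most $c\varepsilon_n$. So the gradient $\mathbf G$ of the empirical loss at $\boldsymbol\Omega_0$ has entries bounded by $c\varepsilon_n$. For $c_2$ large enough, $|\langle\mathbf G,\boldsymbol\Delta\rangle|\le\lambda N(\boldsymbol\Delta)/2$ for all $\boldsymbol\Delta$.

*The curvature.* Theorem 1.4 of [26] states the following. If an $n\times p$ matrix $\mathbf A$ has independent isotropic rows of sub-Gaussian norm at most $K'$, and $T$ is bounded, then with probability at least $1-e^{-u^2}$,

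$$\sup_{\mathbf x\in T}\big|\|\mathbf A\mathbf x\|-\sqrt n\|\mathbf x\|\big|\le c_0K'^2\Big\{w(T)+u\sup_{\mathbf x\in T}\|\mathbf x\|\Big\}.$$

Here $c_0$ is an absolute constant and $w$ is the Gaussian width.

Apply this to the standardized observations, with $T=\{\boldsymbol\Sigma^{1/2}\mathbf v:\|\mathbf v\|_1\le1\}$ and $u^2=\log n$. This set has radius at most $c$ and width at most $c\sqrt{\log 2p}$. Together with the bound on $\bar{\mathbf x}-\boldsymbol\mu$, we obtain for the sample covariance matrix

$$(\mathbf v^\top\widehat{\boldsymbol\Sigma}\mathbf v)^{1/2}\ge K^{-1/2}\|\mathbf v\|-c\varepsilon_n\|\mathbf v\|_1\qquad(\mathbf v\in\mathbb R^p). \tag{A.8}$$

*The error bound.* Let $\boldsymbol\Delta=\widehat{\boldsymbol\Omega}-\boldsymbol\Omega_0$. Optimality in (6) and $\nabla^2\ell\succeq\mathbf I/2$ give

$$\tfrac14\mathrm{tr}(\boldsymbol\Delta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\Delta)\le\tfrac32\lambda N(\boldsymbol\Delta_I)-\tfrac12\lambda N(\boldsymbol\Delta_{I^c}).$$

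Thus $N(\boldsymbol\Delta)\le4N(\boldsymbol\Delta_I)\le4\sqrt q\|\boldsymbol\Delta\|_F$. Apply (A.8) to each column. If $c_1$ is small enough, then $\mathrm{tr}(\boldsymbol\Delta^\top\widehat{\boldsymbol\Sigma}\boldsymbol\Delta)\ge\|\boldsymbol\Delta\|_F^2/(4K)$. Hence $\|\boldsymbol\Delta\|_F\le24K\lambda\sqrt q$.

*Parts (a) and (b).* Let $\widehat{\mathbf U},\widehat{\mathbf D},\widehat{\mathbf V}$ be the retained part of the singular value decomposition of $\widehat{\boldsymbol\Omega}$. Then

$$(\mathbf I-\mathbf P_{\mathcal S_*})\widehat{\mathbf U}=(\mathbf I-\mathbf P_{\mathcal S_*})\boldsymbol\Delta\widehat{\mathbf V}\widehat{\mathbf D}^{-1}.$$

Also, the rows of $\widehat{\boldsymbol\Omega}$ outside $I$ have norm at most $\delta_n$. This proves (a).

In (b), Weyl's inequality shows that exactly $d_*$ singular values are retained, each exceeding $\sigma/2$. For subspaces of equal dimension, $e$ equals the distance between the projections. So the same identity proves (b). $\square$

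For Corollary 2(a), apply (5) with $\mathcal S=\mathcal S_*(P)$, taking $\phi$ to be the conditional probability, given the data, that $e(\widehat{\mathcal S}_n,\mathcal S)>\eta$.

For Corollary 2(b), take $q=p$. Honesty follows from Theorem 4(a), because $\mathcal S_*\subseteq\mathcal S_{Y|\mathbf X}$ on $\mathcal L_K$. Consistency follows from Theorems 1(c) and 4. $\square$

### Appendix A.7. Proof of Theorem 5

**(a)** Work on the scale of $\mathbf Z$, and define

$$\Psi_{\theta,\nu}(\mathbf b)=e^{\|\mathbf b\|^2/2}E\cos(\theta+\nu\arctan Y+\mathbf b^\top\mathbf Z).$$

Let $\mathbf b\in\mathcal S$, and let $\mathbf u\perp\mathcal S$ be a unit vector. The generating function of the Hermite polynomials gives, for $j\le k$,

$$\partial_{\mathbf u}^j\Psi_{\theta,\nu}(\mathbf b)=e^{\|\mathbf b\|^2/2}\,\mathrm{Re}\,E\big\{\mathrm i^j\,\mathrm{He}_j(\mathbf u^\top\mathbf Z)\,e^{\mathrm i(\theta+\nu\arctan Y+\mathbf b^\top\mathbf Z)}\big\}. \tag{A.9}$$

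As in Lemma 1, $\mathcal S$ has order $k$ if and only if these derivatives vanish for $1\le j\le k$. By polarization and differentiation along $\mathcal S$, this holds if and only if every derivative of order at most $k$ that involves a direction orthogonal to $\mathcal S$ vanishes on $\mathcal S$. Equivalently, $\mathcal S$ is invariant under all the fields

$$\partial_{\mathbf v}^j\nabla\Psi_{\theta,\nu},\qquad 0\le j<k,\quad \mathbf v\in\mathbb R^p,\quad\theta,\nu\in\mathbb R. \tag{A.10}$$

Invariance is preserved by intersection.

**(b)** Repeat Appendix A.5 with three changes. Choose $\Pi$ to have standard normal moments up to degree $k$ everywhere. In Step 2, apply (A.7) to $\|\mathbf X\|^{2k}$. In Step 3, take $a=1$.

Under $Q^\epsilon$, the vector $\mathbf W$ then has standard normal moments up to degree $k$ given $\mathbf U$. In particular, it is still the standardized residual. So the central subspace of $Q^\epsilon$ has order $k$.

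**(c)** Enumerate the finite expressions built from $\mathbf 0$ by taking rational linear combinations and applying fields (A.10) with rational parameters. Let $\mathbf b_1,\mathbf b_2,\dots$ be their values under a given law.

These vectors lie in every invariant subspace. They are dense in their span, which is therefore invariant by continuity. Hence they span $\boldsymbol\Sigma^{1/2}\mathcal S^{(k)}$.

Evaluate the same expressions under the empirical law to obtain $\hat{\mathbf b}_i$. On bounded sets of $(\mathbf b,\boldsymbol\mu,\boldsymbol\Sigma^{-1/2})$, each integrand is bounded by a multiple of $1+\|\mathbf X\|^k$. It is also Lipschitz in these arguments, with constant a multiple of $1+\|\mathbf X\|^{k+1}$. By (D), Chebyshev's and Markov's inequalities, and induction on the length of the expression, each $\widehat{\boldsymbol\Sigma}^{-1/2}\hat{\mathbf b}_i$ is consistent uniformly over $\mathcal P_K$.

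A diagonal argument gives $J_n\to\infty$ and $\eta_n\to0$ such that $\mathbf M_n=\boldsymbol\Sigma^{-1/2}(\mathbf b_1,\dots,\mathbf b_{J_n})$ and its estimate satisfy

$$\sup_{P\in\mathcal P_K}P^n(\|\widehat{\mathbf M}_n-\mathbf M_n\|>\eta_n)\to0 .$$

Retain the left singular vectors of $\widehat{\mathbf M}_n$ with singular values above $\sqrt{\eta_n}$. The singular vector identity in Appendix A.6 gives honesty. For fixed $P$, the singular value of $\mathbf M_n$ of index $\dim\mathcal S^{(k)}$ is nondecreasing in $n$ and eventually positive. This gives consistency.

**(d)** Work again on the scale of $\mathbf Z$. The leap decomposition of [14] starts from $V_0=\{\mathbf 0\}$. Let $k_{i+1}$ be the lowest positive degree at which a conditional Hermite tensor of the residual, given $(Y,\mathbf P_{V_i}\mathbf Z)$, is nonzero. Then $V_{i+1}$ adds the span of that tensor to $V_i$. The process ends at the central subspace, and the exponent is $\max_ik_i$.

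If some $k_{i+1}>k$, then $V_i$ is a proper subspace of the central subspace that has order $k$. So $\mathcal S^{(k)}\ne\mathcal S_{Y|\mathbf X}$.

Otherwise, (A.9) and polarization show that the directions added to $V_i$ are spanned, modulo $V_i$, by values of the fields (A.10) on $V_i$. By induction, every $V_i$ lies in $\mathcal S^{(k)}$. For normal predictors the central subspace has every order, so it equals $\mathcal S^{(k)}$. $\square$
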